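# AN INVARIANCE PRINCIPLE IN TOTAL VARIATION FOR ISOTONIC REGRESSION, AND THE INFORMATION RETAINED BY THE FIT

Claude

*Autonomous unpublished manuscript*

We consider regression on an equidistant design. The derivative of the regression function lies between two positive constants, and the errors are i.i.d. with known variance, a bounded density and an exponential moment. We show that, once very short level sets and two short end pieces are deleted, the whole isotonic least squares fit has asymptotically the same law, in total variation, as under normal errors. Suppose in addition that the error density has bounded variation and is continuous at 0. Then the numbers of short level sets have Poisson limits. Moreover, on Hölder classes of order $\beta\in(1,2]$, observing the fit is asymptotically equivalent in Le Cam's sense to observing a complete sample with normal errors if and only if $\beta>3/2$. In that range the fit is asymptotically sufficient only when the errors are normal.

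*Key words and phrases.* Isotonic regression, invariance principle, Le Cam distance, conditioned random walk.

## 0. Introduction

Mammen (1991) asked whether monotone regression data should be isotonised before or after kernel smoothing. For errors with an exponential moment he showed that the two estimates agree to first order, and he computed their second order difference. Behind this comparison lies a question that involves no particular smoother: what can still be learned from the data after they have been isotonised? This paper answers that question to first order.

Results of Kiefer–Wolfowitz type show that isotonisation changes the partial sums only slightly [Kiefer and Wolfowitz (1976), Durot and Lopuhaä (2014)]. Particular functionals of the fit are known to have limit laws that depend on the errors only through their variance. Examples are the value at a point [see Han and Kato (2022) for rates], the $L_p$ error [Durot (2007)] and the uniform error [Durot, Kulikov and Lopuhaä (2012)]. For a constant regression function there are exact descriptions of the fit [Sparre Andersen (1954), Abramson and Pitman (2011), Soloff, Guntuboyina and Pitman (2019)]. For a strictly increasing function, we know of no result comparing the laws of the whole fit under different error distributions in total variation.

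Theorem 1 is such a result. It concerns the exact positions and heights of the roughly $n^{1/3}$ steps jointly. Away from the ends, the shape of the error density survives only in a few very short steps, which are described in Theorem 2.

The raw data are known to be equivalent to Gaussian white noise with a noise level set by the Fisher information if the errors are regular [Brown and Low (1996), Grama and Nussbaum (2002)]. They are equivalent to a Poisson experiment if the error density jumps at the ends of its support [Meister and Reiß (2013)]. Theorem 3 shows that, under the conditions of Section 1 and for smoothness above $3/2$, isotonisation removes these distinctions: the fit is worth exactly a normal sample with the same error variance. Theorem 4 shows that the smoothness condition is sharp, and that information is lost for every nonnormal error law considered.

## 1. Assumptions

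The model is

$$Y_i=\mu_i+\varepsilon_i,\qquad \mu_i=m(i/n)\qquad(1\le i\le n).\tag{1.1}$$

The variance is known and is scaled to 1. Throughout we assume:

(1.2) The $\varepsilon_i$ are i.i.d. with mean 0, variance 1 and a bounded density $f$, and $Ee^{t|\varepsilon_1|}<\infty$ for some $t>0$.

Some statements also require:

(1.3) $f$ has bounded variation and is continuous at 0.

Both conditions hold for the standardised normal, logistic, Laplace, exponential and uniform laws. For fixed $0<a<A$, $L>0$ and $1<\beta\le2$, the parameter sets are

$$\mathcal M=\{m\in C^1[0,1]: a\le m'\le A\},\qquad \mathcal M_\beta=\{m\in\mathcal M: |m'(x)-m'(y)|\le L|x-y|^{\beta-1}\}.$$

We write $f_k$ for the density of $S_k=\varepsilon_1+\dots+\varepsilon_k$, $\varphi_k$ for the $N(0,k)$ density, and $\varphi=\varphi_1$.

## 2. Construction of the statistics

Let $\bar Y_I$ be the average over an interval $I$ of indices. The isotonic least squares fit is

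$$Y_i^*=\min_{w\ge i}\max_{u\le i}\bar Y_{[u,w]}=\max_{u\le i}\min_{w\ge i}\bar Y_{[u,w]}.\tag{2.1}$$

Its level sets are called *blocks*. An index $k$ is a *jump* if $Y_k^*<Y_{k+1}^*$.

Fix $0<\kappa\le1/100$. A block is *short* if it has at most $n^\kappa$ points, and *long* otherwise. Let $\tau_-$ be the last jump not exceeding $n^{1/7}$, and $\tau_+$ the first jump not below $n-n^{1/7}$. If these do not exist, take 0 and $n$, respectively. The *skeleton* $\Sigma_n$ consists of $\tau_-$, $\tau_+$, and the right endpoint and value of every long block in $(\tau_-,\tau_+]$.

Let $\mathcal E_n(f)$ be the experiment of observing $Y$, and $\mathcal E_n^*(f)$ that of observing $Y^*$, both with parameter $m$. Put $\|P-Q\|=\sup_B|P(B)-Q(B)|$. The Le Cam distance $\Delta$ of two experiments is the infimum of all $\epsilon$ such that each can be carried to within $\epsilon$ of the other, uniformly in $m$, by a Markov kernel not depending on $m$.

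## 3. Results

The first theorem needs no smoothness beyond membership in $\mathcal M$.

**THEOREM 1.** *Assume (1.1), (1.2). Then*

$$\sup_{m\in\mathcal M}\|\mathcal L_{m,f}(\Sigma_n)-\mathcal L_{m,\varphi}(\Sigma_n)\|\to0.$$

The proof rests on the following count. The density of the fit is a product of one factor for each block, and the expected number of blocks of length $b$ is about $b^{-1/2}$. If the factors for $f$ and $\varphi$ agree up to relative error $b^{-\gamma}$, the squared Hellinger distance should be about $\sum_{b>n^\kappa}b^{-1/2-2\gamma}$. So we need $\gamma>1/4$. A direct use of strong approximation gives only $\gamma=1/4$. We obtain $\gamma=1/3$, up to logarithms, from a local limit theorem for a random walk that stays above a curve.

The next theorem describes what the skeleton omits.

**THEOREM 2.** *Assume (1.1), (1.2), (1.3).*

(i) *There are kernels, depending on $f$ but not on $m$, which carry $\mathcal L_{m,f}(\Sigma_n)$ to within $o(1)$ of $\mathcal L_{m,f}(Y^*)$, uniformly on $\mathcal M$. Consequently $\Delta(\mathcal E_n^*(f),\mathcal E_n^*(\varphi))\to0$ on $\mathcal M$.*

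(ii) *Fix $m\in\mathcal M$ and let $N_b$ be the number of blocks of length $b$ in $(\tau_-,\tau_+]$. The finite-dimensional distributions of $(N_b)_{b\ge1}$ converge to those of independent Poisson variables with means $(m(1)-m(0))f_b(0)$.*

For smoother functions the limit experiment can be identified.

**THEOREM 3.** *Let $3/2<\beta\le2$. There are kernels $K_n$, depending on neither $m$ nor $f$, such that under (1.1), (1.2)*

$$\sup_{m\in\mathcal M_\beta}\|K_n\mathcal L_{m,f}(Y^*)-N(\mu,I_n)\|\to0.$$

*If (1.3) also holds, then $\Delta(\mathcal E_n^*(f),\mathcal E_n(\varphi))\to0$ on $\mathcal M_\beta$.*

**THEOREM 4.** *Assume (1.1), (1.2), (1.3), and take $\mathcal M_\beta$ as parameter set.*

(i) *If $\beta\le3/2$, then $\liminf\Delta(\mathcal E_n^*(f),\mathcal E_n(\varphi))>0$.*

(ii) *If $\beta>3/2$, then $\Delta(\mathcal E_n^*(f),\mathcal E_n(f))\to0$ if and only if $f=\varphi$.*

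## 4. Interpretation of the results

REMARK 1. For $\beta>3/2$, any estimator, test or confidence band designed for a normal sample can be applied to the output of $K_n$. For bounded loss its risk is the normal-theory risk up to $o(1)$, for every $f$ satisfying (1.2). So the absence of a first order loss, which Mammen (1991) found for kernel smoothers, extends to all procedures when the normal sample is the benchmark.

REMARK 2. The order of the two steps can matter to first order if the smoother is nonlinear. By Theorem 2(i), no rule based on $Y^*$ does asymptotically better than the best rule based on a normal sample. Consider an unknown constant shift of a known $m$. With Laplace errors, isotonisation costs half the sample. With uniform errors, the raw data allow the rate $n^{-1}$ and the fit allows only $n^{-1/2}$. A method that exploits nonnormality, such as a local median, must therefore be applied before isotonisation.

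REMARK 3. Theorem 1 transfers every limit theorem about the skeleton from normal errors to all errors satisfying (1.2). No continuity of the functional is needed. It applies, for instance, to the number of long blocks and to the smallest difference between their values.

REMARK 4. The short blocks cannot in general be kept in Theorem 1. By Theorem 2(ii), the limit law of $N_1$ already depends on $f(0)$. Some continuity assumption on the error law is also needed, since with discrete errors the values of the fit are discrete.

REMARK 5. We do not treat unknown variance, heavy tails or points where $m'$ vanishes.

## 5. Proof of the theorems

All bounds are for large $n$ and are uniform in $m$. We write $x\lesssim y$ or $x=\tilde O(y)$ if $|x|\le y\log^Cn$. Exponents in a conclusion may depend on those in the hypotheses. A term is *negligible*, written $\mathrm{ng}$, if for each given $K$ it can be made at most $\exp(-\log^Kn)$ by enlarging the exponents in the conclusion. Such a term can be absorbed in any quantity that exceeds $\exp(-\log^Cn)$ with $C$ fixed. The Hellinger distance is defined by $H^2=\int(\sqrt p-\sqrt{p'})^2$, so that $H^2/2\le\|P-P'\|\le H$.

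We use four classical results, valid under (1.2).

**(F1)** There is a Brownian motion $W$ with $P(\max_{k\le n}|S_k-W_k|>C\log n+x)\le Ce^{-cx}$ [Komlós, Major and Tusnády (1976)].

**(F2)** $\sup|f_k-\varphi_k|\le C/k$ and $|P(S_k\le x\sqrt k)-\Phi(x)|\le Ck^{-1/2}(1+|x|)^{-3}$ [Petrov (1975), Chapters V and VII].

**(F3)** For a random walk $X$ with i.i.d. continuous increments and $0<z<1$,

$$\sum_{k\ge0}z^kE[e^{i\lambda X_k};X_1,\dots,X_k>0]=\exp\sum_{k\ge1}\frac{z^k}{k}E[e^{i\lambda X_k};X_k>0]$$

[Feller (1971), Chapter XVIII].

**(F4)** The block lengths of the isotonic fit to $b$ i.i.d. continuous variables are distributed as the cycle lengths of a uniform random permutation [Sparre Andersen (1954), Abramson and Pitman (2011)]. In particular, the expected number of blocks of length $l\le b$ is $1/l$, and $E2^{\#\text{blocks}}=b+1$.

### Preliminaries

Let $p_B(v)$ be the density of $\bar Y_B$ at $v$ on the event that all partial sums of $(Y_i-\bar Y_B)_{i\in B}$ are nonnegative. Put

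$$h(u,v)=P(\bar Y_{(u,k]}>v\text{ for all }k>u),\qquad \check h(u,v)=P(\bar Y_{(k,u]}<v\text{ for all }k<u).$$

A superscript will indicate the error density where necessary. The partial sums of $Y^*$ form the greatest convex minorant of those of $Y$. Hence the intervals $(u_0,u_1],\dots,(u_{r-1},u_r]$ are consecutive blocks with values $v_1<\dots<v_r$ with density

$$\check h(u_0,v_1)\prod_{j=1}^rp_{(u_{j-1},u_j]}(v_j)\;h(u_r,v_r).\tag{5.1}$$

So the pairs (right endpoint, value) form a Markov chain, a discrete analogue of the jump process of Groeneboom (1989). Its transition density from $(u,v)$ is

$$q(u',v')=p_{(u,u']}(v')\,h(u',v')\,1(v'>v)/h(u,v).$$

Set

$$\delta_i=\min(i,\,n+1-i,\,n^{2/3})^{-1/2},\quad b_0=n^\kappa,\quad b_1=n^{4\kappa},\quad k_1=\lceil n^{2/3+\kappa/4}\rceil.$$

Call $(B,v)$ *admissible* if $|B|\lesssim n^{2/3}$ and $|v-\mu_i|\lesssim|B|^{-1/2}$ on $B$. Except with negligible probability, $|\sum_I\varepsilon_i|\lesssim|I|^{1/2}$ for all intervals $I$. On this event,

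$$|Y_i^*-\mu_i|\lesssim\delta_i\text{ for all }i,\text{ and every block with its value is admissible.}\tag{5.2}$$

For the first claim, fix the outer index in (2.1) at distance about $\delta_i^{-2}$ from $i$. For the second, note that the first half of a block has at least the average of the second half. This gives $|B|/n\lesssim|B|^{-1/2}$.

For $c,\eta\ge0$, the first passage formula gives $P(\min_{s\le T}(W_s+cs)>-\eta)\le2\eta(c+T^{-1/2})$. By (F1), a walk whose drift is $\tilde O(T^{-1/2})$ therefore stays nonnegative for $T$ steps with probability $\tilde O(T^{-1/2})$. It follows that

$$h(u,v),\ \check h(u,v)\lesssim\delta_u\ \text{ if }|v-\mu_u|\lesssim\delta_u,\qquad p_B(v)\lesssim|B|^{-1/2}\ \text{ for admissible }(B,v).\tag{5.3}$$

For the last bound, apply the survival estimate to the first third of $B$ and, backwards, to the last third. Use (F2) for the middle third. Passing from the sum to the average contributes a factor $|B|$.

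Next we show that, with probability tending to 1,

(5.4) $n^{1/8}\le\tau_-$ and $\tau_+\le n-n^{1/8}$; within $(\tau_-,\tau_+]$, no short block lies at distance less than $2k_1$ from 0 or $n$, and no two adjacent blocks both have length at most $b_1$.

Suppose there is no jump in $[n^{1/8},n^{1/7}]$. On the event above, the block covering this range has value $\mu_1+\tilde O(n^{-1/14})$. Its centred partial sums are nonnegative. With $j=\lceil n^{2/15}\rceil$ this forces

$$\min_{k\le j}S_k\ge-\tilde O(n^{1/16}+jn^{-1/14})=-o(\sqrt j),$$

which has vanishing probability by Donsker's theorem. The right end is symmetric.

By (5.1) and (5.3), on the event (5.2) a block of length $b\le2b_1$ occurs at position $u\in[n^{1/8},n-n^{1/8}]$ with probability $\tilde O(\delta_u^3b^{-1/2})$. An adjacent pair of lengths $b,b'\le b_1$ occurs with probability $\tilde O(\delta_u^4(bb')^{-1/2})$. Over the two end zones $\sum\delta_u^3=O(n^{-1/16})$, and over the whole range $\sum\delta_u^4=O(n^{-1/8})$. This proves (5.4).

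Finally let $\ell=\lceil n^{2/3}\log n\rceil$. *For normal errors*, with probability $1-O(n^{-4})$, for all $i\le n-\ell$,

$$Y^*_{i+\ell}-Y_i^*\ge a\ell/(4n),\quad\text{and }[i,i+\ell)\text{ contains at most }\log^4n\text{ jumps.}\tag{5.5}$$

The first claim follows from (2.1), with outer indices $i+\lfloor\ell/4\rfloor$ and $i+\ell-\lfloor\ell/4\rfloor$, on the event that $|\sum_I\varepsilon_i|^2\le12|I|\log n$ for all $I$. For the second, a jump of $Y^*$ in $[i,i+\ell)$ is also a jump of the fit to $Y_i,\dots,Y_{i+\ell}$ alone. For a constant mean, (F4) bounds the probability of too many such jumps by $(\ell+2)2^{-\log^4n}$. The likelihood ratio of the true mean against its average has second moment at most $\exp(C\log^3n)$. Now apply the Cauchy–Schwarz inequality.

### Proof of Theorem 1

Let $\alpha=\sum_{k\ge1}k^{-1}(P(S_k>0)-\tfrac12)$, which converges by (F2). We will prove the following four estimates.

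For admissible $(B,v)$ with $|B|\ge b_0$, and for $B'$ obtained by extending $B$ to the left by at most $|B|^{1/2}$ points,

$$p_B^f(v)=p_B^\varphi(v)\,(1+\tilde O(|B|^{-1/3})),\tag{5.6}$$

$$p_{B'}(v)=p_B(v)\,(1+\tilde O(|B|^{-1/3})).\tag{5.7}$$

For $|v-\mu_u|\lesssim\delta_u$,

$$\frac{h^f(u,v)}{h^\varphi(u,v)}=e^\alpha+\tilde O(\delta_u^{2/3}),\qquad\frac{\check h^f(u,v)}{\check h^\varphi(u,v)}=e^{-\alpha}+\tilde O(\delta_u^{2/3}).\tag{5.8}$$

The first relation holds for $n^{2/3}\le u\le n-n^{1/8}$ and the second for $n^{1/8}\le u\le n-n^{2/3}$. If moreover $k_1\le u\le n-k_1$, then

$$h(u,v)\ge\exp(-\log^Cn),\qquad h(u+j,v)\le2h(u,v)\quad(0\le j\le2b_1).\tag{5.9}$$

We first deduce the theorem. Reveal the fit in three pieces:

1. all blocks from $\tau_-$ up to the block containing $k_1$;
2. the right endpoints and values of the subsequent long blocks, until an endpoint is at least $n-k_1$;
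3. all remaining blocks up to $\tau_+$.

Under $\varphi$, the second piece ends before $n-k_1/2$ with probability tending to 1, by (5.2) and (5.5). The three pieces then determine $\Sigma_n$. So it suffices to compare their successive conditional laws under $f$ and $\varphi$, averaging over the past under $\varphi$.

*The end pieces.* Under $\varphi$, with probability tending to 1, the first piece consists of $\tilde O(n^{\kappa/4})$ blocks, all long and admissible. By (5.1), (5.6) and (5.8), its likelihood ratio is then

$$e^{-\alpha}e^\alpha(1+o(1))(1+\tilde O(n^{\kappa/4-\kappa/3})).$$

This tends to 1. Since the total variation distance is the expected positive part of one minus the likelihood ratio, it tends to 0. The same argument applies to the conditional law of the third piece, where $e^\alpha$ appears once in the numerator and once in the denominator.

*The middle piece.* This is a Markov chain. Call a state $(u,v)$ *regular* if $k_1\le u<n-k_1$ and $|v-\mu_u|\le n^{-1/3}\log^{C_0}n$. Fix $C_0$ so that, under $\varphi$, all steps start from regular states with probability tending to 1.

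Given a regular state, the later observations are conditioned on an event of probability $h(u,v)$. By (5.9), the bounds on their interval sums still hold except with negligible probability, under both $f$ and $\varphi$. The next two blocks then have length $\tilde O(n^{2/3})$ and values in $(v,v+\tilde O(n^{-1/3}))$. Let $\mathcal R$ be the resulting range

$$b_0<u'-u\lesssim n^{2/3},\qquad0<v'-v\lesssim n^{-1/3}.$$

There are three possibilities.

- The next block is long. This contributes the density $q$ on $\mathcal R$.
- The next block is short and is followed by one longer than $b_1$. By (5.3) and (5.7), this contributes $q\cdot\tilde O(n^{-1/3}b_0^{1/2})$ on $\mathcal R$.
- The next two blocks both have length at most $b_1$. By (5.3), (5.9) and the monotonicity of $h$ in $v$, this has probability $\tilde O(n^{-2/3}b_1)$.

On $\mathcal R$ we have $q^f/q^\varphi=1+\tilde O((u'-u)^{-1/3})$ by (5.6) and (5.8). The Hellinger distance between the two transition laws therefore satisfies

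$$H^2\lesssim\int_{\mathcal R}(u'-u)^{-2/3}q^\varphi+n^{-2/3}b_1.$$

Sum over the regular states visited and take expectations under $\varphi$. The expected number of states is $\tilde O(n^{1/3})$ by (5.5). By (5.1) and (5.3), a block of length $b$ with value in the present range starts at a given position with probability $\tilde O(n^{-1}b^{-1/2})$. The expected sum is thus

$$\lesssim\sum_{b>b_0}b^{-7/6}+n^{-1/3}b_1\lesssim n^{-\kappa/6}.$$

So $\sum H^2\to0$ in probability under $\varphi$.

This implies convergence in total variation [Kabanov, Liptser and Shiryaev (1986)]. Indeed, consider the chain that uses the $f$-transitions until $\sum H^2$ would exceed $\epsilon$, and the $\varphi$-transitions afterwards. By backward induction its Hellinger affinity with the $\varphi$-chain is at least $1-\epsilon/2$. Hence the $f$-chain and the $\varphi$-chain are at distance at most $2\sqrt\epsilon+P_\varphi(\sum H^2>\epsilon)$.

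It remains to prove (5.6)–(5.9). They follow from an estimate for a killed walk.

*The killed walk.* Let $n^{\kappa/2}\le T\le n$, and let $d\in C^1[0,T]$ satisfy $|d|\lesssim T^{-1/2}$ and $|d'|\lesssim T^{-3/2}$. Put

$$X_k=\sum_{i\le k}(\varepsilon_i-d(i)),\qquad\nu(dy)=P(X_T\in dy,\ \min_{k\le T}X_k\ge0).$$

With $\mathbf b$ a three-dimensional Brownian bridge on $[0,T]$ and $\mathbf e$ a unit vector, define

$$w(y)=\sqrt{\frac2{\pi T^3}}\exp\Big(-\frac{y^2}{2T}-d(T)y-\frac12\int_0^Td^2\Big)\,E\exp\int_0^Td'(s)\Big|\mathbf b_s+\frac sTy\mathbf e\Big|\,ds.$$

This function does not depend on $f$. From its definition,

$$|\log w(0)|\lesssim1,\quad\text{and }\log w(y)+y^2/(2T)\text{ has Lipschitz constant }\tilde O(T^{-1/2}).\tag{5.10}$$

Let $g:\mathbb R\to[0,1]$ satisfy $g(y+x)=g(y)(1+\tilde O(T^{-1/3}))+\mathrm{ng}$ whenever $|x|\lesssim1$. We claim that

$$\int g\,d\nu=\frac{e^\alpha}{\sqrt2}\,(1+\tilde O(T^{-1/3}))\int_0^\infty g(y)\,y\,w(y)\,dy+\mathrm{ng}.\tag{5.11}$$

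The same formula holds, with the same $w$, if the walk starts from 0 at a time $j\le T^{2/3}$.

*Proof of (5.11).* As in Denisov and Wachtel (2015) and Denisov, Sakhanenko and Wachtel (2018), we couple the walk with Brownian motion only after it has left the boundary. To reach the stated accuracy we keep a quadratic term in the starting point.

Let $\mathbf B$ be a three-dimensional Brownian motion and $R_s=|x\mathbf e+\mathbf B_{s-j}|$. Put

$$\Psi_j(x)=E\Big[\frac{g(R_T)}{R_T}\exp\Big\{\int_j^T\big(d'(s)R_s-\tfrac12d(s)^2\big)ds-d(T)R_T\Big\}\Big].$$

Then $\Psi_0(0)$ is the integral on the right of (5.11). Consider Brownian motion with drift $-d$, started at $x$ at time $j$ and killed at 0. By Girsanov's formula and the $h$-transform to the three-dimensional Bessel process, the expectation of $g$ at time $T$ is

$$U_j(x)=x_+e^{d(j)x}\Psi_j(x).$$

We first show that, for $j\le T^{3/4}$ and $|x|\le T^{2/5}$,

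$$\Psi_j(x)=\Psi_0(0)\big(1+\tilde O((j+x^2)/T)\big)+\mathrm{ng}.\tag{5.12}$$

Put $T'=T-j$ and shift $\mathbf B_s$ by $-x\mathbf es/T'$. By the Cameron–Martin formula, $\Psi_j(x)$ is obtained from the expectation defining $\Psi_j(0)$ by inserting the factor $e^{\Xi(x)}$, where

$$\Xi(x)=\frac{x\,\mathbf e\cdot\mathbf B_{T'}}{T'}-\frac{x^2}{2T'}+\int_0^{T'}d'(j+s)\big(|\mathbf B_s+(1-s/T')x\mathbf e|-|\mathbf B_s|\big)ds.$$

By symmetry, this factor may be replaced by $\frac12(e^{\Xi(x)}+e^{\Xi(-x)})$.

Except with negligible probability, $|\mathbf B_{T'}|$ and $\int_0^{T'}|\mathbf B_s|^{-1}ds$ are $\tilde O(\sqrt T)$. For the integral, recall that $|\mathbf B_t|-\int_0^t|\mathbf B_s|^{-1}ds$ is a Brownian motion. We also have

$$0\le|\mathbf B+\mathbf z|+|\mathbf B-\mathbf z|-2|\mathbf B|\le|\mathbf z|^2/|\mathbf B|.$$

Therefore $|\Xi(\pm x)|\lesssim|x|/\sqrt T$ and $|\Xi(x)+\Xi(-x)|\lesssim x^2/T$, and the averaged factor is $1+\tilde O(x^2/T)$. The exceptional event contributes a negligible amount, because the integrands have second moments at most $\exp(\log^Cn)$. This compares $\Psi_j(x)$ with $\Psi_j(0)$.

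Now apply the Markov property at time $j$ in $\Psi_0(0)$. Except with negligible probability, $\max_{s\le j}R_s\lesssim\sqrt j$, and the integral over $[0,j]$ in the exponent is $\tilde O(j/T)$. This gives (5.12).

Let $t=T^{2/3}$ and $z=e^{-1/t}$. Let $G$ be independent of the walk, with $P(G=j)=(1-z)z^j$ for $j\ge0$. Let $\mathcal A$ be the event that the walk survives up to time $G$. Except with negligible probability, $G\lesssim t$ and $|X_G|\lesssim T^{1/3}$, and we work on this range.

Given $G=j$ and $X_j=x\ge0$, (F1) couples the rest of the walk with a Brownian motion with drift $-d$, within distance $\eta\lesssim1$. The conditional expectation of $g(X_T)$ on survival therefore lies between $U_j(x-\eta)$ and $U_j(x+\eta)$, up to factors $1+\tilde O(T^{-1/3})$ and negligible terms. By (5.12) it equals

$$\Psi_0(0)\{x+d(0)x^2+\tilde O(1)\}+\mathrm{ng}.$$

So it suffices to show

$$P(\mathcal A)\lesssim T^{-1/3},\qquad E[X_G+d(0)X_G^2;\mathcal A]=e^\alpha/\sqrt2+\tilde O(T^{-1/3}).\tag{5.13}$$

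On the range considered, $d$ lies between two constants $c=d(0)+\tilde O(T^{-5/6})$. The function $x+d(0)x^2$ is increasing there, and differs from $x+cx^2$ by at most 1. By monotone comparison of the walks, we may assume $d\equiv c$.

Put $a_r=\sum_{k\ge1}k^{-1}z^kE[X_k^r;X_k>0]$. By (F3), the two quantities in (5.13) are

$$(1-z)e^{a_0}\qquad\text{and}\qquad(1-z)e^{a_0}\{a_1+c(a_1^2+a_2)\}.$$

By (F2),

$$\begin{aligned}
P(X_k>0)&=P(S_k>0)-c\sqrt{k/2\pi}+O(|c|+|c|^3k^{3/2}),\\
E(X_k)_+&=\sqrt{k/2\pi}-ck/2+O(1+c^2k^{3/2}),\\
E(X_k)_+^2&=k/2+O(\sqrt k+|c|k^{3/2}+c^2k^2).
\end{aligned}$$

Write $\theta=c\sqrt{t/2}=\tilde O(T^{-1/6})$, and use $\sum z^kk^{-1/2}=\sqrt{\pi t}+O(1)$. Summation gives

$$\begin{aligned}
a_0&=\tfrac12\log t+\alpha-\theta+\tilde O(T^{-1/3}),\\
a_1&=\sqrt{t/2}\,\big(1-\theta+\tilde O(T^{-1/3})\big),\\
a_2&=(t/2)\big(1+\tilde O(T^{-1/6})\big).
\end{aligned}$$

The first quantity in (5.13) is thus $O(t^{-1/2})$. The second is $2^{-1/2}e^\alpha(1-\theta)(1+\theta)+\tilde O(T^{-1/3})$. The terms linear in $\theta$ cancel, which proves (5.13) and hence (5.11). For a start at time $j$, the same argument gives $\Psi_j(0)$ in place of $\Psi_0(0)$, and (5.12) applies.

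*Proof of (5.8) and (5.9).* Take $g=1$, $d(s)=v-m((u+s)/n)$ and $T=\min(n-u,\lceil n^{2/3}\log^Cn\rceil)$. Since $m'\ge a$, for large $C$ the walk is positive at all times after $T$ with probability at least $1-1/n$. This event and survival up to time $T$ are both increasing in the errors. By Harris's inequality, $h(u,v)=\nu(\mathbb R)(1+O(1/n))$. Now (5.10) and (5.11) give all the assertions about $h$. For $\check h$, reverse time and replace $\varepsilon$ by $-\varepsilon$, which replaces $\alpha$ by $-\alpha$.

*Proof of (5.6) and (5.7).* We pass from (5.11) to a local estimate by splitting the path, a device used for a flat boundary by Caravenna (2005). Write $|B|=b=T+k+T$ with $k=b^{3/4}+O(1)$. Let $\nu$ be the killed law of the partial sums of $Y_i-v$ over the first $T$ points. Let $\check\nu$ be that of the backward partial sums of $v-Y_i$ over the last $T$ points. Denote the corresponding functions in (5.11) by $w$ and $\check w$. Then

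$$p_B(v)=b\iint\chi(x,y)\,\nu(dx)\,\check\nu(dy),$$

where $\chi(x,y)$ is the killed transition density over the middle $k$ points.

Without killing, this density would be $f_k(y-x+D)$, where $|D|\lesssim k/\sqrt b$, so that $D=o(\sqrt k)$. Let $\varrho=\sqrt k\log^Cn$. Since $f$ is bounded, killing changes the density by a negligible amount when $x\ge\varrho$. Splitting the sum into two halves shows that the density is negligible when $|y-x|\ge\varrho$. By (F2), for $x,y\ge0$,

$$|\chi(x,y)-\varphi_k(y-x+D)|\le Ce^{-|y-x|/\varrho}\big(k^{-1}+k^{-1/2}e^{-|x|/\varrho}\big)+\mathrm{ng}.$$

The Gaussian term and the bound on the right satisfy the condition on $g$ in each variable. So we may apply (5.11) twice. The constants multiply to $(e^\alpha/\sqrt2)(e^{-\alpha}/\sqrt2)=1/2$. The main term is therefore $bI/2$, where

$$I=\iint_{x,y>0}xw(x)\,y\check w(y)\,\varphi_k(y-x+D)\,dx\,dy$$

does not depend on $f$.

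Put $I_0=\int_0^\infty x^2w(x)\check w(x)\,dx$. By (5.10), $w$ and $\check w$ have negligible tails beyond $\tilde O(\sqrt b)$. Within that range they change by bounded factors over distances $\sqrt b/\log^Cn$. Hence

$$I\gtrsim I_0\gtrsim b^{3/2}w(0)\check w(0)\ge\exp(-\log^Cn).$$

For the same reason, the integral of the error bound is

$$\lesssim k^{-1/2}I_0+k^{3/2}w(0)\check w(0)\lesssim b^{-3/8}I.$$

Thus $p_B(v)=\frac12bI\,(1+\tilde O(b^{-1/3}))$, which proves (5.6). For (5.7), use the same middle and last parts for $B$ and $B'$, together with the statement on starting times that follows (5.11). □

### Proof of Theorem 2

For $|B|=b$ and $d_i=y-\mu_i$,

$$p_B(y)=b\int\prod_{i}f(z_i+d_i)\,dz_1\cdots dz_{b-1},$$

where $z$ ranges over the vectors with sum 0 and nonnegative partial sums. Almost every vector with sum 0 has exactly one cyclic shift in this set. So the expression equals $f_b(0)$ if all $d_i$ vanish. Bounded variation gives $\int|f(z+d)-f(z)|\,dz\le C|d|$. Changing one $d_i$ at a time and bounding one other factor by $\sup f$, we obtain

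$$|p_B(y)-f_b(0)|\le Cb^2\max|d_i|\qquad(b\ge2).\tag{5.14}$$

For $b=1$ we have $p_B(y)=f(d_1)$, and we use continuity at 0.

Condition on a skeleton compatible with (5.2) and (5.4). Condition also on the event that the first and last blocks of $(\tau_-,\tau_+]$ are long, and that each short block between them is followed by one longer than $b_1$. The event excluded has probability $o(1)$. By (5.1), the two end pieces and the patterns of blocks between successive skeleton states are conditionally independent.

Between states $(u,v)$ and $(u',v')$ there is at most one short block. Relative to having none, the odds density for one of length $b$ and value $y\in(v,v')$ is

$$p_{(u,u+b]}(y)\,\frac{p_{(u+b,u']}(v')}{p_{(u,u']}(v')},\qquad b\le b_0,\quad u'-u-b>b_1.$$

The kernel inserts short blocks independently, with odds density $f_b(0)$ on the same range. We have $\sum(v'-v)\le C$ and $|d_i|\lesssim n^{-1/16}$. By (5.7) and (5.14), the total error is at most

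$$o(1)+\tilde O(b_0^3n^{-1/16}+b_0b_1^{-1/3})=o(1).$$

Let $v_1$ be the first skeleton value. The observations $Y_1,\dots,Y_{\tau_-}$ have their original law conditioned on the event defining $\check h(\tau_-,v_1)$. The kernel draws them with a constant mean $\hat\mu$, conditioned on the same event, and isotonises them. For $\hat\mu$ take the first skeleton value whose endpoint exceeds $n^{2/3}$. Then $|\hat\mu-\mu_i|\lesssim n^{-1/3}$ for $i\le\tau_-$. So the unconditioned laws are at distance $\tilde O(n^{1/7-1/3})$.

Summing (5.1) over the possible values of $\tau_-$ gives $P(\check h(\tau_-,v_1)\le n^{-1/6})=O(n^{1/7-1/6})$. Outside this event, the conditioned laws are at distance $\tilde O(n^{1/7-1/6})$. The right end is treated in the same way. This proves the first part of (i), and the second follows from Theorem 1.

For (ii), we may count the blocks inserted by the kernel. By (5.2), $\max(v'-v)\to0$ and $\sum(v'-v)\to m(1)-m(0)$ in probability. By the bounds used for (5.4), the steps with $u'-u\le2b_1$ contribute to this sum an amount whose expectation on the events (5.2) and (5.4) is $\lesssim b_1^{1/2}\sum\delta_u^4\to0$. In every other step, a block of fixed length $b$ is inserted with probability $(v'-v)f_b(0)(1+o(1))$. The Poisson limit theorem for independent rare events completes the proof. □

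### Proof of Theorem 3

Theorem 1, followed by the kernel of Theorem 2 for $\varphi$, carries the law of $Y^*$ under $f$ to within $o(1)$ of its law under $\varphi$. So it suffices to construct $K_n$ for $f=\varphi$. The last assertion then follows from Theorem 2(i).

Let $\pi$ be the partition into blocks and $r=Y-Y^*$. For normal errors, $Y^*$ and the restrictions $r_B$ are independent given $\pi$. Each has density proportional to $\exp(\langle\mu,y\rangle-|y|^2/2)$. For $Y^*$ the support is the set of increasing vectors constant on the blocks. For $r_B$ it is the convex cone of vectors with sum 0 and nonnegative partial sums.

Write $Q_\mu$ for the conditional law of $r$, and $\Pi$ for the operation of subtracting block means. A normal law with identity covariance, conditioned on a convex set, has covariance at most the identity [Brascamp and Lieb (1976)]. Hence $\operatorname{var}\langle g,r\rangle\le|\Pi g|^2$ under every $Q_\mu$. This bounds the Hessian of the log-partition function. The affinity of $Q_\mu$ and $Q_{\mu^\circ}$ is therefore at least $\exp(-|\Pi(\mu-\mu^\circ)|^2/8)$, and

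$$\|Q_\mu-Q_{\mu^\circ}\|\le|\Pi(\mu-\mu^\circ)|/2.\tag{5.15}$$

We will manufacture extra normal observations of the local slopes from $Y^*$, and use them to simulate $r$. Obtaining extra observations by perturbing a sufficient statistic is an idea from the literature on additional observations [Le Cam (1974), Mammen (1986), Axelrod et al. (2022)]. The obstacle here is that the order constraint makes the density of $Y^*$ discontinuous. The first step removes it.

*Step 1: Random cells.* Let $J=\lfloor n/(2\ell)\rfloor$, $W_j=[2j\ell,(2j+1)\ell)$ and $\gamma_k=Y_{k+1}^*-Y_k^*$. Independently for $1\le j<J$, choose $c_j=k\in W_j$ with probability

$$\gamma_k^2\Big/\Big(n^{-2}+\sum_{l\in W_j}\gamma_l^2\Big).$$

With the remaining probability, declare failure and return an arbitrary vector. On the event (5.5), $\sum_{W_j}\gamma_l^2\gtrsim n^{-2/3}$. So failure has probability $o(1)$, and

$$E[\gamma_{c_j}^{-2};\text{no failure}]\le E\frac{\#\{\text{jumps in }W_j\}}{n^{-2}+\sum_{W_j}\gamma_l^2}\lesssim n^{2/3}.\tag{5.16}$$

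With $c_0=0$ and $c_J=n$, the cells $G_j=(c_{j-1},c_j]$ have sizes $n_j\in(\ell,4\ell)$. Let $V$ be the projection of $Y^*$ onto the vectors in $\mathbb R^n$ that are constant on cells. For such a vector, $x_j$ denotes its value on $G_j$. Let $\tilde V=V+\zeta$, with $\zeta$ standard normal in this space. Put $\Omega=(\pi,(c_j),Y^*-V,\tilde V)$. Given $\Omega$, the density of $V$ is

$$\rho(x)\propto\exp\{\langle\mu,x\rangle-\tfrac12|x|^2-\tfrac12|\tilde V-x|^2\}\prod_{j<J}\frac{g_j(x)_+^2}{g_j(x)^2+R_j}.$$

Here $g_j(x)=x_{j+1}-x_j+\text{const}$ is the size of the jump at $c_j$. The constant and $R_j>0$ depend only on $\Omega$.

This density is $C^1$ with Lipschitz gradient. Let $u$ be constant on cells and depend only on $\Omega$ and $m$. Integration by parts gives

$$\begin{aligned}4\|\mathcal L(V+u\mid\Omega)-\mathcal L(V\mid\Omega)\|^2&\le\int\frac{(\partial_u\rho)^2}{\rho}=E[-\partial_u^2\log\rho\mid\Omega]\\&\le2|u|^2+4\sum_{j<J}(u_{j+1}-u_j)^2E[\gamma_{c_j}^{-2}\mid\Omega].\end{aligned}\tag{5.17}$$

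*Step 2: Slopes.* For $j<J$, put $l_j=(n_j+n_{j+1})/2$ and $\theta_j=n(\bar\mu_{G_{j+1}}-\bar\mu_{G_j})/l_j$. This is an average of $m'$ over two adjacent cells. Hence $|\theta_j-\theta_{j-1}|\lesssim n^{-(\beta-1)/3}$.

Take two adjacent runs of $\lceil n^{4/5}/\ell\rceil$ cells whose union contains $G_j$. Let $\hat\theta_j$ be the analogous difference quotient of the averages of $\tilde V$ over these runs. Its bias term is $O(n^{-(\beta-1)/5})$. Its noise term is $\tilde O(n^{-1/5})$ by the bounds on interval sums. With probability tending to 1, therefore,

$$\max_j|\hat\theta_j-\theta_j|\lesssim\epsilon_n:=n^{-(\beta-1)/5}.\tag{5.18}$$

This event is determined by $\Omega$ and $m$.

*Step 3: Extra observations.* Put $\Gamma^2=(8\ell)^3/n^2\lesssim1$ and $\lambda=2\Gamma^2\log^2n/\ell\lesssim n^{-2/3}$. Suppose that we also observed $Z=\theta+\xi$, where, given $\Omega$, the $\xi_j\sim N(0,1/(\lambda l_j))$ are independent of each other and of the data. Define a vector constant on cells by

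$$(Dz)_j=\lambda n(z_{j-1}-z_j)/n_j,\qquad z_0=z_J=0.$$

Then $\langle\mu,Dz\rangle=\sum\lambda l_j\theta_jz_j$. By the factorisation criterion, the conditional law of $(V,Z)$ given $\Omega$ and $V+DZ$ does not depend on $m$.

Let $\hat u$ equal $D\hat\theta$ on $G_1$ and $G_J$, and 0 elsewhere. From $Y^*$ we can generate $V+\hat u+D\xi$. This differs from $V+DZ$ by $u=D\theta-\hat u$. On the event (5.18),

$$|u_j|\lesssim n^{-\beta/3}\quad(1<j<J),\qquad|u_1|,|u_J|\lesssim n^{-1/3}\epsilon_n.$$

By (5.16), the expectation of (5.17) on this event is $\lesssim n^{1-2\beta/3}+\epsilon_n^2$. This tends to 0 because $\beta>3/2$.

Use $V+\hat u+D\xi$ in place of $V+DZ$, and draw from the parameter-free conditional law. This produces $(\Omega,V,Z)$ with total variation error $o(1)$.

*Step 4: Residuals.* Put $F_j=G_j$ for $j<J-1$, and $F_{J-1}=G_{J-1}\cup G_J$. Let $\mu_i^\circ=\theta_ji/n$ on $F_j$. By (5.15), replacing $Q_\mu$ by $Q_{\mu^\circ}$ costs at most $C\sqrt n(\ell/n)^\beta=o(1)$.

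Let $Q_j$ be the law of the residuals on $F_j$ for slope $\hat\theta_j$. Let $U$ be the statistic $\Gamma^{-1}\sum_{F_j}(i/n)r_i$, centred under $Q_j$. The law for slope $\theta_j$ has density $e^{\vartheta U-\psi(\vartheta)}$ with respect to $Q_j$, where $\vartheta=\Gamma(\theta_j-\hat\theta_j)$ and $0\le\psi''\le1$. So $U$ is sub-Gaussian, and this density is $1+\vartheta U+O(\vartheta^2)$ in $L_2(Q_j)$.

Truncate $U$ at $\pm\frac12\log n$ and recentre it. The result $\tilde U$ satisfies $|\tilde U|\le\log n$ and $\|U-\tilde U\|_2\le1/n$. By adding noise to $\Gamma(Z_j-\hat\theta_j)$, form a variable $Z'\sim N(\vartheta,2/(\pi\log^2n))$. Draw the residuals on $F_j$ from the probability density

$$1+\operatorname{sign}(Z')\,\tilde U/\log n$$

with respect to $Q_j$. Averaged over $Z'$, this density is $1+(\vartheta+O(|\vartheta|^3\log^2n))\tilde U$. On the event (5.18) it is at least $1/2$, so its Hellinger distance from the target is $O(\vartheta^2+1/n)$.

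The draws are conditionally independent over $j$. The total squared Hellinger distance is therefore $\lesssim n^{1/3}\epsilon_n^4\le n^{-1/15}$. Adding the simulated residuals to the fit determined by $(\Omega,V)$ completes the construction. □

### Proof of Theorem 4

(i) By Theorem 2(i) we may take $f=\varphi$. Since $\mathcal M_{3/2}\subset\mathcal M_\beta$, we may take $\beta=3/2$. Let $m_0(x)=(a+A)x/2$. For a fixed integer $R$, put $p=\lfloor n^{2/3}/R\rfloor$ and $M=R\lfloor n/(Rp)\rfloor$. Consider the intervals $I_k=((k-1)p,kp]$, $k\le M$, grouped into windows of $R$ intervals. Call $I_k$ *split* if the fit is not constant on it.

First consider the fit to one window under a constant mean. A split interval either contains an endpoint of a block longer than $p$, or is covered by blocks of length at most $p$. By (F4), the expected number of split intervals is at most $2\log R+1$. An interval split by $Y^*$ is also split by the fit to its window. On a window, the likelihood ratio of $m_0$ against its average has bounded second moment. So under $m_0$ the expected fraction of split intervals is at most $C((1+\log R)/R)^{1/2}$.

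Take a smooth $\psi\ne0$, supported in $(0,1)$ and odd about $1/2$. Put $g_k(x)=\psi((nx-\frac12)/p-k+1)$. Let $e_k$ be its vector of values, normalised to length 1. It is supported on $I_k$ and has sum 0. Put $\xi_k=\langle e_k,\varepsilon\rangle$.

Changing the sign of $\xi_k$ preserves the law of the data, and changes the partial sums only inside $I_k$. Let $E_k$ be the event that $I_k$ is split before or after this change. Outside $E_k$ the two convex minorants coincide. Hence $E[\xi_k1_{E_k^c}\mid Y^*]=0$, and

$$E\big(E[\xi_k\mid Y^*]\big)^2\le E[\xi_k^2;E_k]\le(3P(E_k))^{1/2}.$$

Fix $R$ large and average over signs $\omega_k=\pm1$. For some choice of signs, the standard normal variable $\xi=M^{-1/2}\sum\omega_k\xi_k$ satisfies $\|E[\xi\mid Y^*]\|_2\le1/4$.

Let $m_1-m_0$ be the multiple of $\sum\omega_kg_k$ whose vector of values is $tM^{-1/2}\sum\omega_ke_k$. Its amplitude is of order $tn^{-1/2}$. Its derivative tends to 0 and has $\frac12$-Hölder constant at most $CtR^{3/2}$. So $m_1\in\mathcal M_{3/2}$ for a small fixed $t$.

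The likelihood ratio of $m_1$ against $m_0$ is $1+t\xi+O(t^2)$ in $L_2$. The two laws of $Y^*$ are therefore at distance at most $t/8+Ct^2$. The two laws of $Y$ are at distance $2\Phi(t/2)-1\ge t/3$. The Le Cam distance is at least half the difference, which is positive for small $t$.

(ii) For $f=\varphi$ the assertion is Theorem 3. Conversely, suppose the distance tends to 0. By Theorem 3, $\Delta(\mathcal E_n(f),\mathcal E_n(\varphi))\to0$. The Hellinger affinities between $m$ and $m+n^{-1/2}$ in these two experiments must then have the same limit, namely $e^{-1/8}$.

Let $I(f)=4\int((\sqrt f)')^2$, taken to be infinite if $\sqrt f$ has no derivative in $L_2$. By Plancherel's theorem and Fatou's lemma,

$$\liminf nH^2\big(f,f(\cdot-n^{-1/2})\big)\ge I(f)/4.$$

So the affinity under $f$ has upper limit at most $e^{-I(f)/8}$, and $I(f)\le1$. Since $f$ has variance 1, the equality case of Heisenberg's inequality gives $f=\varphi$. □
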